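# A RESAMPLING PROOF OF A VARIANCE BOUND FOR STRATIFIED LATIN HYPERCUBE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

El Haddad, Fakhereddine, Lécot, Soucemarianadin, and Tembely estimate the volume of a subset of the unit cube with $N=n^s$ random points that form both a stratified sample and a Latin hypercube. In dimension $s=3$, they bound the variance by $(c+2+6(c+2)^2)N^{-4/3}$ when the subset is the region under a $c$-Lipschitz graph in every coordinate direction. We give a short, self-contained proof of the smaller bound $s(c+2)^2N^{-1-1/s}$, under the same hypothesis and for every $s\ge 2$. The proof rests on one observation: the whole sample can be made independent of any given one of its points by moving points in at most $2s$ rows of cubes. A brief additional argument gives the bound $s^2N^{-1-1/s}$ when the $s$ graphs are only assumed to be measurable.

## 1 INTRODUCTION

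In particle simulations, such as those of coalescing drops, a time step often amounts to estimating the volume of a subset $A$ of the unit cube. With $N$ independent uniform points, the variance is of order $N^{-1}$. Two classical ways of reducing it are to put one point in each of $N$ congruent cubes (Haber 1966) and to use a Latin hypercube (McKay, Beckman, and Conover 1979).

El Haddad et al. (2012) constructed samples with both properties. Their Proposition 1 concerns a three-dimensional set $A$ which is the region under a $c$-Lipschitz graph in each coordinate direction. It states that the resulting estimator $Y$ of the volume satisfies

$$\operatorname{Var}(Y)\le \frac{c+2+6(c+2)^2}{N^{4/3}}. \tag{1}$$

The difficulty is that the points are dependent. Their proof cuts every cube into smaller ones and computes the joint distribution of two points, with different formulas according to the relative position of their cubes. This splits the variance into five sums, which are bounded by counting cubes and pairs of cubes. The last sum also requires a near cancellation in each of its terms.

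Under the analogous hypothesis in dimension $s$, El Haddad et al. (2014) obtained the bound $\big((c+2)/4+2s(c+2)^2\big)N^{-1-1/s}$. We take this statement from Fakhereddine, El Haddad, and Lécot (2016), who call the construction Sudoku sampling. Its use for Markov chains is studied there and by El Haddad et al. (2020).

Our purpose is to prove these bounds without examining pairs of points. We bound at once the covariance between the contribution of one point and the total number of points in $A$. To do so, we modify the sample so that it forgets this point while the total hardly changes. No finer subdivision, joint distribution, case distinction or outside theorem is needed.

The device comes from Stein's method. Decoupling a random permutation by transpositions is used by Bolthausen (1984), and expressing a variance through a small perturbation is a general feature of Stein couplings (Chen and Röllin 2010, Remark 1.2). Chen, Goldstein, and Röllin (2019, Lemma 2.1) give a related variance inequality for permutations, and Loh (2008) applies Stein's method to Latin hypercubes based on orthogonal arrays. Our contribution is the application of this device to the present sample. From El Haddad et al. (2012) we retain only the count of boundary cubes in a row, which we prove again.

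Section 2 contains the construction and the complete proof of (1). In Section 3, which is not needed for (1), we use the same resampling to remove the Lipschitz condition on the graphs.

## 2 VARIANCE OF THE STRATIFIED ESTIMATOR

Let $s\ge2$, $n\ge1$, $N:=n^s$ and $I:=[0,1)$. For a vector $x$, we write $\hat x_i$ for $x$ with its $i$th coordinate deleted. The indices $k$ and $\ell$ range over $\{1,\dots,n\}^s$, and

$$I_\ell:=\prod_{i=1}^s\left[\frac{\ell_i-1}{n},\frac{\ell_i}{n}\right).$$

For $a\in\{1,\dots,n\}^{s-1}$, we call $R_i(a):=\{k:\hat k_i=a\}$ a *row* in direction $i$. The $n^{s-1}$ rows in a given direction partition the set of indices.

Take uniform random bijections $\sigma_1,\dots,\sigma_s$ from $\{1,\dots,n\}^{s-1}$ to $\{1,\dots,n^{s-1}\}$ and uniform variables $u_\ell^i$ on $I$, all independent. The sample $V=(V_\ell)$ has coordinates

$$V_{\ell,i}:=\frac{\ell_i-1}{n}+\frac{\sigma_i(\hat\ell_i)-1+u_\ell^i}{N},\qquad 1\le i\le s. \tag{2}$$

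For $s=3$, this is the sample of El Haddad et al. (2012). The point $V_\ell$ lies in $I_\ell$ and is uniformly distributed there. For a Borel set $A\subset I^s$, put

$$X_\ell:=1_A(V_\ell),\qquad S:=\sum_\ell X_\ell,\qquad Y:=\frac SN .$$

Then $Y$ is an unbiased estimator of the volume of $A$.

**Proposition 1** *Suppose that*

$$A=\{x\in I^s: x_i<f_i(\hat x_i)\}\quad\text{for each } i=1,\dots,s, \tag{3}$$

*where the functions $f_i:I^{s-1}\to\mathbb R$ are $c$-Lipschitz for the maximum norm. Then*

$$\operatorname{Var}(Y)\le\frac{s(c+2)^2}{N^{1+1/s}}.$$

*Proof.* Let $B$ be the set of indices $\ell$ such that $I_\ell$ meets both $A$ and its complement. For $\ell\notin B$ the variable $X_\ell$ is constant, so

$$\operatorname{Var}(S)=\sum_{\ell\in B}\operatorname{Cov}(X_\ell,S). \tag{4}$$

*Resampling:* Fix $\ell$. For each $i$, draw $b_i$ uniformly from $\{1,\dots,n\}^{s-1}$, and let $\sigma_i'$ be $\sigma_i$ with its values at $\hat\ell_i$ and $b_i$ exchanged (nothing is done if $b_i=\hat\ell_i$). Also replace $u_\ell^1,\dots,u_\ell^s$ by new uniform variables, and keep the other $u_k^i$. All new draws are independent of each other and of the old ones. Let $V'$ be the sample that (2) produces from these data, and let $S'$ be its number of points in $A$.

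The map

$$(\sigma_i,b_i)\longmapsto\big(\sigma_i',\sigma_i(\hat\ell_i)\big)$$

is injective: $b_i$ is the place where $\sigma_i'$ takes the value $\sigma_i(\hat\ell_i)$, and exchanging again recovers $\sigma_i$. It acts between two finite product sets of equal size, so it is bijective. Hence $\sigma_i'$ is uniform and independent of $\sigma_i(\hat\ell_i)$. Now $V_\ell$ depends only on the values $\sigma_i(\hat\ell_i)$ and the discarded variables $u_\ell^i$. Therefore $V'$ has the same distribution as $V$ and is independent of $V_\ell$.

It follows that $E[S-S']=0$ and $\operatorname{Cov}(X_\ell,S')=0$, and so

$$\operatorname{Cov}(X_\ell,S)=\operatorname{Cov}(X_\ell,S-S')=E\big[(X_\ell-\tfrac12)(S-S')\big]\le\tfrac12E|S-S'|. \tag{5}$$

*Counting:* Let $k,m\in B$ lie in the same row in direction $i$. Choose $x\in I_k\setminus A$ and $y\in I_m\cap A$. Since $\|\hat x_i-\hat y_i\|_\infty\le 1/n$,

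$$\frac{m_i-1}{n}\le y_i<f_i(\hat y_i)\le f_i(\hat x_i)+\frac cn\le x_i+\frac cn<\frac{k_i+c}{n}.$$

Thus $m_i-k_i<c+1$, and every row contains at most $c+2$ elements of $B$. In particular, $\#B\le(c+2)n^{s-1}$.

We have $V'_k=V_k$ unless $k$ belongs to one of the rows $R_i(\hat\ell_i)$, $R_i(b_i)$, $1\le i\le s$. Both points lie in $I_k$, so $1_A(V_k')=1_A(V_k)$ unless $k$ also belongs to $B$. Hence $|S-S'|\le 2s(c+2)$. By (4) and (5),

$$\operatorname{Var}(S)\le s(c+2)\,\#B\le s(c+2)^2n^{s-1}.$$

Dividing by $N^2$ completes the proof. ∎

For $s=3$ the constant is $3(c+2)^2$, so (1) follows for every $n$ and every $c$. Proposition 1 also implies the $s$-dimensional bound quoted in Section 1.

## 3 REMOVAL OF THE LIPSCHITZ CONDITION

Relations (4) and (5) hold for every Borel set $A$. Moreover, (5) involves only the mean of $|S-S'|$, which can be bounded without any continuity of the $f_i$.

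**Proposition 2** *If $A$ satisfies (3) with Borel functions $f_i:I^{s-1}\to\mathbb R$, then*

$$\operatorname{Var}(Y)\le\frac{s^2}{N^{1+1/s}}.$$

*Proof.* By (4) and (5), it suffices to show that $\#B\le sn^{s-1}$ and that $E|S-S'|\le2s$ for each $\ell$.

*Boundary cubes:* We use the standard diagonal count for monotone sets. By (3), a point of $A$ remains in $A$ when its coordinates are decreased within $I$. So if $I_k$ is not contained in $A$, every cube $I_{k+(t,\dots,t)}$ with $t\ge1$ is disjoint from $A$. Each line of indices parallel to $(1,\dots,1)$ therefore contains at most one element of $B$. Such a line starts at an index with some coordinate equal to $1$, so there are at most $sn^{s-1}$ of them.

*Mean change:* Pass from $V$ to $V'$ in $s$ steps, replacing the $i$th coordinates of all the points at step $i$. During this step, the point with index $k$ stays in $I_k$, and the vector $W_k$ of its other $s-1$ coordinates does not change. By (3), the point can enter or leave $A$ only if

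$$\hat k_i\in\{\hat\ell_i,b_i\}\qquad\text{and}\qquad\frac{k_i-1}{n}<f_i(W_k)<\frac{k_i}{n}.$$

Let $p_k$ be the probability of the second event. Different coordinates are generated and resampled independently. Hence $W_k$ is independent of $b_i$ and uniform on $\prod_{j\ne i}[(k_j-1)/n,k_j/n)$.

As $k$ runs through a row $R_i(a)$, the distribution of $W_k$ stays the same, while the intervals $((k_i-1)/n,k_i/n)$ are disjoint. So $\sum_{k\in R_i(a)}p_k\le1$. The expected number of points that enter or leave $A$ at step $i$ is then at most

$$\sum_a P\big(a\in\{\hat\ell_i,b_i\}\big)\sum_{k\in R_i(a)}p_k\le2 .$$

Summing over the $s$ steps gives $E|S-S'|\le2s$. ∎

El Haddad et al. (2012) tested their method on $A=\{x\in I^s:\|x\|_2<1\}$, and noted that this set does not satisfy their hypothesis. They measured convergence orders of $1.49$ for $s=2$ and $1.33$ for $s=3$. Proposition 2 applies with $f_i(w)=\sqrt{\max(1-\|w\|_2^2,0)}$, and gives the bounds $4N^{-3/2}$ and $9N^{-4/3}$.

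## 4 CONCLUSION

For sets that are regions under Lipschitz graphs in all coordinate directions, the variance bound for the sample (2) follows from two facts. One point can be forgotten by disturbing at most $2s$ rows, and a row contains at most $c+2$ boundary cubes. Averaging along the rows and counting along the diagonals gives a bound of the same order for measurable graphs.

We have considered a single integration. The variance of a full simulation of coalescence, whose integrands need not have the form (3), is not addressed here.
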